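# Tight limits on safe sphere tests for the zeros of the SLOPE problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the safe screening rules of Elvira and Herzet for SLOPE can be improved. We compare each test with the ideal test for the same safe sphere, and call *loss* the factor by which it needs the radius to be smaller. On dictionaries with $n$ unit-norm atoms and smallest singular value at least $\sigma$, the existing rules have loss exactly $\sqrt n/\sigma$ for all nonconstant weights. For general weights, a loss of $n^{1/2-\varepsilon}/\sigma$ is NP-hard to achieve, so these rules are essentially optimal. For the OSCAR and Benjamini–Hochberg weights, the optimal exponent is $1/4$ instead. We construct a polynomial-time test that attains it and prove that $n^{1/4-\varepsilon}/\sigma$ is NP-hard. On overcomplete dictionaries, even a loss of $2^n$ is NP-hard, whereas the ideal test for LASSO runs in polynomial time.

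## 1. Introduction

Sparse regression explains an observation $y\in\mathbb R^m$ with a few columns, or atoms, of a dictionary $A\in\mathbb R^{m\times n}$. We consider the SLOPE problem [4]:

$$
\min_{x\in\mathbb R^n}\ \tfrac12\|y-Ax\|_2^2+\lambda\sum_{k=1}^n\gamma_k|x|_{[k]},\tag{1.1}
$$

where $\lambda>0$, $\gamma_1>0$, $\gamma_1\ge\dots\ge\gamma_n\ge0$, and $|x|_{[k]}$ is the $k$th largest entry of $|x|$. Constant weights give LASSO, and linearly decreasing weights give OSCAR [5].

Safe screening, introduced by El Ghaoui et al. [7], certifies zeros of the minimizers before the problem is solved. Its most common form starts from a ball known to contain the dual solution, such as the GAP sphere [14]. The number of iterations after which such rules identify the support is studied in [15].

For SLOPE, Larsson et al. [12] gave a heuristic rule, extended to groups in [9]. Bao et al. [1] gave a safe test, extended to groups in [2]. Elvira and Herzet [8] derived a family of $n!$ safe tests, which contains the test of [1], and a fast algorithm that evaluates the whole family. They also suggested that other ways of bounding the optimality conditions could produce better tests.

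In this paper we measure the room for such improvements. The rules of [8] lose a factor $\sqrt n$ in radius against the ideal test (Theorem 4.1). For some weights, no polynomial-time test has a smaller exponent unless $\mathrm P=\mathrm{NP}$ (Theorem 4.2). For the weights most often used, the exponent can be lowered to $1/4$ and no further (Theorem 4.4 and Corollary 5.1). To our knowledge, neither bounds on this loss nor hardness results for SLOPE screening have been published.

We use three ideas from earlier work. Schneider and Tardivel [17] related the patterns of SLOPE solutions to the faces of the dual polytope. The properties of tight sets go back to Edmonds [6]. Encoding a Boolean problem as the maximization of a norm over a polytope is classical [3].

Section 2 fixes notations and Section 3 defines the ideal test. Section 4 states the results, and Section 5 applies them to standard weights. The proofs are in Appendices A to C.

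## 2. Notations

We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$ and $h(S)=\sum_{j\in S}h_j$. The vector $|h|$ is the entrywise absolute value of $h$, and $h_{\setminus\ell}$ is $h$ without its $\ell$th entry. The $j$th atom is $a_j$. The closed Euclidean ball with center $c$ and radius $R$ is $\mathcal S(c,R)$. We set

$$w_k=\lambda\gamma_k,\qquad W_q=w_1+\dots+w_q,\qquad W_0=0.$$

The sequence $(W_q)$ is concave.

## 3. Sphere tests: main concepts

The dual solution $u^\star$ of (1.1) is the projection of $y$ onto $\mathcal U=\{u:A^\top u\in\mathcal P\}$, where

$$\mathcal P=\{g\in\mathbb R^n:\ |g|(S)\le W_{|S|}\ \text{ for all }S\subseteq[n]\}.$$

A set $S$ is *tight* for $g\in\mathcal P$ if $|g|(S)=W_{|S|}$. Let $\mathcal F_\ell$ be the set of $g\in\mathcal P$ for which $\ell$ belongs to a tight set. Theorem 4.1 of [8] states that every minimizer $x^\star$ satisfies

$$A^\top u^\star\notin\mathcal F_\ell\ \Longrightarrow\ x^\star_\ell=0.\tag{3.1}$$

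A *sphere test* receives $(A,\lambda,\gamma,c,R,\ell)$ with $c\in\mathcal U$, and either passes or fails. It is *safe* if passing implies that $x_\ell^\star=0$ for every minimizer and every $y$ such that $u^\star\in\mathcal S(c,R)$. The rules of [8] have this form. A sphere test may use the whole dictionary, but it knows $y$ only through the sphere. Some such restriction is necessary, since a polynomial-time procedure that receives $y$ can solve (1.1).

Define the *critical radius*

$$\rho_\ell=\inf\{\|u-c\|_2:\ A^\top u\in\mathcal F_\ell\}.$$

**Lemma 3.1.** *A sphere test is safe if and only if it passes only when $R<\rho_\ell$. Moreover, $\rho_\ell$ is the infimum of $\|y-c\|_2$ over the observations $y$ for which some minimizer has $x^\star_\ell\ne0$. For each $R>\rho_\ell$, such a $y$ can be chosen so that $\mathcal S(c,R)$ is the GAP sphere of the primal-dual couple $(0,c)$.*

The proof is in Appendix A.2. The ideal test is therefore "$R<\rho_\ell$". For LASSO, $\mathcal F_\ell$ is a union of two facets of a cube, so two convex quadratic programs implement it.

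We say that a safe test has **loss at most $\alpha$** on a class of instances if it passes whenever $\alpha R<\rho_\ell$. The GAP radius scales as the square root of the duality gap. A test with loss $\alpha$ may thus need a gap $\alpha^2$ times smaller than the ideal test does.

## 4. Limits of safe screening for SLOPE

### 4.1. Working hypotheses

As in [8], all atoms have unit norm. For $\sigma\in(0,1]$, let $\mathcal D_\sigma$ be the class of dictionaries with $A^\top A\succeq\sigma^2\mathrm{Id}$. Statements about running time refer to rational inputs.

Two parameters of the weights appear in our bounds. The first compares the two halves of the sequence:

$$\tau=\frac{\min_{k\le n/2}(\gamma_k-\gamma_{k+1})}{\max_{n/2<k<n}(\gamma_k-\gamma_{k+1})},\qquad \Lambda=\min\{n^{1/2},\ \tau^{1/2}n^{1/4}\}.$$

We use it only when the numerator is positive, and we allow $\tau=\infty$. Every strictly decreasing convex sequence has $\tau\ge1$.

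The second is defined for strictly decreasing weights:

$$\delta_q=\min_{p<q}\frac{w_p-w_q}{q-p},\qquad \kappa=\max_{1\le p<q\le n}\frac{w_p-w_q}{(q-p)\,\delta_q}.$$

Neither $\tau$ nor $\kappa$ depends on $\lambda$. For OSCAR, $\tau=\kappa=1$.

### 4.2. Loss of the existing rules

Let $h=|A^\top c|$. The strongest rule of [8], called `test-all` there, passes if and only if

$$\forall q\in[n],\ \exists p\in[q]:\quad h_\ell+\sum_{k=p}^{q-1}(h_{\setminus\ell})_{[k]}+(q-p+1)R<W_q-W_{p-1}.\tag{4.1}$$

**Theorem 4.1.** *Test (4.1) has loss at most $\sqrt n/\sigma$ on $\mathcal D_\sigma$. For any fixed weights with $\gamma_1>\gamma_n$, no smaller bound holds.*

The proof is in Appendix B.1. The factor $\sqrt n$ arises because (4.1) allows all $n$ correlations to move by $R$ at once.

### 4.3. Lower bound for all polynomial-time tests

The next theorem shows how much of this loss is unavoidable.

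**Theorem 4.2.** *Fix $\varepsilon>0$ and a rational $\sigma\in(0,1/2]$. For each $n$, fix rational weights with $\tau\ge1/2$, computable in time polynomial in $n$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time safe sphere test has either of the following properties for these weights and all large $n$:*

*(a) loss at most $\Lambda n^{-\varepsilon}/\sigma$ on $\mathcal D_\sigma$;*

*(b) loss at most $2^n$ on dictionaries with pairwise distinct atoms and $m\le n^\varepsilon$ rows.*

*Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the same holds for tests that receive polynomially many bits of advice depending arbitrarily on $(A,\lambda,\gamma)$. Under the Exponential Time Hypothesis [11], $n^{-\varepsilon}$ in (a) can be replaced by $(\log_2 n)^{-C}$ for an absolute constant $C$.*

The statement about advice covers any offline preprocessing of the dictionary whose output has polynomial size.

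The theorem follows from a reduction. A hypergraph is *2-colorable* if its vertices can be colored with two colors so that no edge is monochromatic. Deciding this is NP-complete for 4-uniform hypergraphs (see [13] and, for a stronger result, [10]).

**Proposition 4.3.** *Let $H$ be a 4-uniform hypergraph on $N\ge4$ vertices. Let $\gamma\in\mathbb Q^n$ satisfy $\Lambda\ge2^{16}N^6$, and let $\sigma\in(0,1/2]$ be rational. Put $\alpha=\Lambda/(2^{16}N^6\sigma)$. One can compute in polynomial time $\lambda$, $A\in\mathcal D_\sigma$ and $c\in\mathcal U$, of which only $c$ depends on the edges of $H$, such that:*

*(i) if $H$ is 2-colorable, then $\rho_\ell\le N$ for every $\ell$;*

*(ii) otherwise, $\rho_\ell>\alpha N$ for every $\ell>n/8$.*

*The same holds with $\alpha=2^n$ if "$A\in\mathcal D_\sigma$" is replaced by "$A$ has pairwise distinct atoms and at most $N^4$ rows".*

Both results are proved in Appendix C. At radius $N$, no atom can be discarded in case (i). In case (ii), seven eighths of the atoms can be discarded even from a sphere $\alpha$ times larger. Thus, unless $\mathrm P=\mathrm{NP}$, a polynomial-time test cannot be guaranteed to discard *a single atom* in the second situation.

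### 4.4. A test matching the lower bound

For OSCAR, Theorem 4.1 gives the exponent $1/2$ and Theorem 4.2 gives $1/4$. We now show that $1/4$ is attained.

Assume that the weights are strictly decreasing, and let $g=A^\top c$. Let $S_q$ consist of $\ell$ and the $q-1$ other indices with largest $|g_j|$, ties being broken arbitrarily. For $j\neq\ell$, let $s_j=1$ if $g_j\ge0$ and $s_j=-1$ otherwise. Put $\Delta_1=0$ and $\Delta_q=2R(1+4R/\delta_q)$ for $q\ge2$. For each sign $s_\ell\in\{\pm1\}$, define the polyhedron

$$\mathcal C_{q,s_\ell}=\Big\{u\in\mathcal U:\ \ s_\ell a_\ell^\top u\ge w_q,\quad \sum_{j\in S_q}s_ja_j^\top u\ge W_q-\Delta_q\Big\}.$$

The new test passes if and only if

$$\forall q\in[n],\ \forall s_\ell\in\{\pm1\}:\quad \mathcal C_{q,s_\ell}\cap\mathcal S(c,R)=\emptyset.\tag{4.2}$$

**Theorem 4.4.** *Test (4.2) is safe on every dictionary and runs in polynomial time. Its loss on $\mathcal D_\sigma$ is at most $11\,\kappa^{1/2}n^{1/4}/\sigma$.*

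The proof is in Appendix B.2.

The exponent has an informal explanation. If consecutive weights differ by $\delta$, then a tight set of a given size is determined by $c$ up to $k\approx R/\delta$ indices. Guessing these indices incorrectly changes its sum by about $kR$. This error can be made up in two ways. Spreading it over $n$ atoms costs $kR/\sqrt n$, while raising atom $\ell$ to the top costs $n\delta\approx nR/k$. The cheaper of the two is largest at $k=n^{3/4}$, where it equals $n^{1/4}R$.

## 5. Application to standard weighting sequences

We consider four families, with rational values computable in polynomial time.

1. *OSCAR:* $\gamma_k=\beta_1+\beta_2(n-k)$ with $\beta_2>0$.
2. *Benjamini–Hochberg* [4]: $\gamma_k=\Phi^{-1}(1-\vartheta k/(2n))$, suitably rounded. Here $\Phi$ is the standard normal distribution function and $\vartheta\in(0,1)$ is a fixed rational.
3. *Two slopes:* $\gamma_k-\gamma_{k+1}$ equals $\lceil n^a\rceil$ for $k\le n/2$ and $1$ for $k>n/2$, with $a\in[0,1/2]$ rational.
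4. *Flat tail:* the weights decrease strictly up to index $\lfloor n/2\rfloor+1$ and are constant from there on.

**Corollary 5.1.** *Fix a rational $\sigma\in(0,1/2]$. Each loss in the table is achieved on $\mathcal D_\sigma$ by a polynomial-time safe test. Unless $\mathrm P=\mathrm{NP}$, none of them can be divided by $n^\varepsilon$ for any $\varepsilon>0$.*

| Weights | Achievable loss | Test |
|---|---|---|
| OSCAR | $11\,n^{1/4}/\sigma$ | (4.2) |
| Benjamini–Hochberg | $O(n^{1/4}\log^{3/4}n)/\sigma$ | (4.2) |
| Two slopes | $O(n^{1/4+a/2})/\sigma$ | (4.2) |
| Flat tail | $n^{1/2}/\sigma$ | (4.1) |

The proof is in Appendix B.3. Every rational exponent between $1/4$ and $1/2$ is thus optimal for some weights.

## 6. Conclusions

Among polynomial-time sphere tests for general weights, the rules of [8] have the best possible exponent, unless $\mathrm P=\mathrm{NP}$. For OSCAR, their worst-case loss can be reduced by a factor of order $n^{1/4}$, and by essentially no more. This corresponds to a factor $\sqrt n$ in duality gap. For the same weights on overcomplete dictionaries, it is NP-hard to come within a factor $2^n$ of the ideal test. By Lemma 3.1, the lower bounds also apply to approximating the smallest perturbation of the observation that makes a given variable enter the model.

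These are worst-case results, and they do not cover safe regions other than spheres. Test (4.2) solves $2n$ quadratic programs per atom. It shows that the lower bound is tight, but it is not meant to accelerate a solver. We leave open whether its loss can be achieved at a cost close to that of (4.1).

## Appendix A. Miscellaneous results

### A.1. Tight sets

**Lemma A.1.** *Let $g\in\mathcal P$, and let $S$ be a nonempty tight set of size $q$.*

*(i) For $X\subseteq S$, $|g|(X)\ge W_q-W_{q-|X|}$. For $j\notin S$, $|g_j|\le w_{q+1}$. In particular, $|g_i|\ge w_q\ge|g_j|$ for all $i\in S$ and $j\notin S$.*

*(ii) A union of tight sets is tight.*

*Proof.* For (i), apply the constraints of $\mathcal P$ to $S\setminus X$ and to $S\cup\{j\}$. For (ii), let $S'$ be tight. By concavity,

$$|g|(S\cup S')\ge W_{|S|}+W_{|S'|}-W_{|S\cap S'|}\ge W_{|S\cup S'|}.\qquad\square$$

**Lemma A.2.** *Let $h\in\mathcal P$ be nonnegative, $T\subseteq[n]$ and $t\ge0$. There is $h'\in\mathcal P$ with $h\le h'\le h+t\mathbf 1_T$ whose largest tight set $Z$, possibly empty, satisfies $h'_j=h_j+t$ for all $j\in T\setminus Z$.*

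*Proof.* Maximize $h'([n])$ under these constraints. An entry in $T\setminus Z$ below its upper bound could be increased. $\square$

Similarly, increasing $h_\ell$ alone as far as $\mathcal P$ allows produces a point of $\mathcal F_\ell$. We call this *raising $\ell$*.

**Lemma A.3.** *If $A\in\mathcal D_\sigma$ and $h'\in\mathcal F_\ell$ is nonnegative, then for every $u$,*

$$\rho_\ell\le\|u-c\|_2+\big\|h'-|A^\top u|\big\|_2/\sigma.$$

*Proof.* Give the entries of $h'$ the signs of those of $A^\top u$. The resulting vector is still in $\mathcal F_\ell$, and $A^\top$ has a right inverse of norm at most $1/\sigma$. $\square$

### A.2. Proof of Lemma 3.1

If $R<\rho_\ell$, passing is safe by (3.1). This settles the case $\rho_\ell=\infty$ of the first claim.

Otherwise, let $u$ attain $\rho_\ell$, and let $S\ni\ell$ be tight for $A^\top u$. For $t>0$, define $x$ by $x_j=\pm t$ on $S$, with the sign of $a_j^\top u$, and $x_j=0$ elsewhere. The penalty in (1.1) then equals $tW_{|S|}=u^\top Ax$. Its subdifferential at $x$ consists of the $g\in\mathcal P$ for which $g^\top x$ equals the penalty [8, Lemma A.3], so it contains $A^\top u$. Hence, for $y=u+Ax$, the vector $x$ is a minimizer and $u^\star=u$. Since $x_\ell\ne0$, passing is unsafe when $R\ge\rho_\ell$.

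We have $Ax\ne0$ because $u^\top Ax>0$. As $t$ varies, $\|y-c\|_2$ therefore takes every value above $\rho_\ell$. The duality gap of $(0,c)$ is $\frac12\|y-c\|_2^2$, so the corresponding GAP sphere is $\mathcal S(c,\|y-c\|_2)$.

Finally, any $y$ with $x_\ell^\star\neq0$ satisfies $\rho_\ell\le\|u^\star-c\|_2\le\|y-c\|_2$, by (3.1) and nonexpansiveness of the projection. $\square$

## Appendix B. Proofs related to screening tests

### B.1. Proof of Theorem 4.1

*Upper bound.* Assume $\sqrt nR/\sigma<\rho_\ell$. Apply Lemma A.2 to $h=|A^\top c|$ with $T=[n]$ and $t=R$, and put $r=|Z|$. Since $\|h'-h\|_2\le\sqrt nR$, Lemma A.3 gives $\ell\notin Z$.

If $X\ni\ell$ is disjoint from $Z$, then $Z\cup X$ is not tight for $h'$. Therefore

$$h(X)+|X|R<W_{r+|X|}-W_r.\tag{B.1}$$

For $q\le r+1$, take $X=\{\ell\}$. Then $h_\ell+R<w_{r+1}\le w_q$, which is (4.1) with $p=q$.

For $q>r+1$, let $X$ consist of $\ell$ and the $q-r-1$ indices with largest $h_j$ outside $Z\cup\{\ell\}$. The $i$th largest of these entries is at least $(h_{\setminus\ell})_{[r+i]}$. So (B.1) implies (4.1) with $p=r+1$.

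*Sharpness.* Let $\omega=(1-\sigma^2)/(n-1)$, and let $A$ be the positive square root of $(1+\omega)\mathrm{Id}-\omega\mathbf 1\mathbf 1^\top$. This matrix has unit diagonal and eigenvalues $1+\omega$ and $\sigma^2$. Thus $A\in\mathcal D_\sigma$ and $\|A\mathbf 1\|_2=\sigma\sqrt n$.

Let $\bar w=W_n/n$, and choose $c$ with $A^\top c=(\bar w-t)\mathbf 1$ for a small $t>0$. Then $c\in\mathcal U$. At $R=t$, test (4.1) fails for $q=n$, because $(n-p+1)\bar w\ge W_n-W_{p-1}$ for all $p$.

Now let $\|u-c\|_2<t\sqrt n/\sigma$. The entries of $A^\top u$ are within $t(1+\sqrt n/\sigma)$ of $\bar w$. Since $\gamma_1>\gamma_n$, we have $W_q>q\bar w$ for $0<q<n$. So, for $t$ small enough, these entries are positive and no nonempty proper subset is tight. Their total is less than

$$n(\bar w-t)+\sigma\sqrt n\cdot t\sqrt n/\sigma=W_n,$$

so $[n]$ is not tight either. Hence $\rho_\ell\ge t\sqrt n/\sigma$. $\square$

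### B.2. Proof of Theorem 4.4

*Safety.* Suppose that $u\in\mathcal S(c,R)$ and $v=A^\top u\in\mathcal F_\ell$. We show that the test fails. Note that $\|v-g\|_\infty\le R$.

Let $S\ni\ell$ be tight for $v$, put $q=|S|$, and choose $s_\ell$ so that $s_\ell v_\ell=|v_\ell|$. Lemma A.1 gives $s_\ell v_\ell\ge w_q$. If $q=1$, this already shows $u\in\mathcal C_{1,s_\ell}$.

Let $q\ge2$. Take a bijection $\pi:S\to S_q$ that fixes $S\cap S_q$. Let $X$ be the set of $j\in S$ such that $\pi(j)\ne j$ or $s_jv_j<0$, and put $k=|X|$. For $j\in X$, we have $j\ne\ell$, and the definition of $S_q$ gives $|g_{\pi(j)}|\ge|g_j|$. Consequently,

$$s_{\pi(j)}v_{\pi(j)}\ge|g_{\pi(j)}|-R\ge|v_j|-2R.\tag{B.2}$$

For $j\in S\setminus X$, we have $s_jv_j=|v_j|$. Summing over $S$ gives

$$\sum_{j\in S_q}s_jv_j\ge W_q-2Rk.$$

It remains to bound $k$. Every $j\in X$ satisfies $|v_j|\le w_q+2R$. Indeed, if $\pi(j)\ne j$, then $\pi(j)\notin S$, and the claim follows from (B.2) and Lemma A.1. If $\pi(j)=j$, then $s_jv_j<0\le s_jg_j$, so $|v_j|\le R$. Using Lemma A.1 again,

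$$kw_q+\delta_q\frac{k(k-1)}2\le W_q-W_{q-k}\le|v|(X)\le k(w_q+2R).$$

Thus $k\le1+4R/\delta_q$, and $u\in\mathcal C_{q,s_\ell}$.

*Loss.* Suppose the test fails, and take $u\in\mathcal C_{q,s_\ell}\cap\mathcal S(c,R)$. If $q=1$, then $A^\top u\in\mathcal F_\ell$ and $\rho_\ell\le R$.

Otherwise, write $h=|A^\top u|$, $\delta=\delta_q$ and $\Delta=\Delta_q$. Then

$$h\in\mathcal P,\qquad h_\ell\ge w_q,\qquad h(S_q)\ge W_q-\Delta.$$

Let $d$ be the distance from $h$ to the nonnegative part of $\mathcal F_\ell$. Raising $\ell$ shows that

$$d\le\min\{\Delta,\ w_1-w_q\}\le\min\{\Delta,\ \kappa\delta n\}.\tag{B.3}$$

If $R\le\delta$, this gives $d\le\Delta\le10R$.

Assume now $R>\delta$, so that $\Delta\le10R^2/\delta$. Apply Lemma A.2 with $T=S_q$ and $t=(\kappa^2\delta^2\Delta)^{1/3}$. Since $h'(S_q)\le W_q$, we have $\|h'-h\|_1\le\Delta$. It follows that

$$\|h'-h\|_2\le\sqrt{t\Delta},\qquad |Z|\ge q-|S_q\setminus Z|\ge q-\Delta/t.$$

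If $\ell\in Z$, then $h'\in\mathcal F_\ell$. If not, raise $\ell$ in $h'$. The constraint on $Z\cup\{\ell\}$ limits its final value to $w_{|Z|+1}$. Since $h'_\ell\ge w_q$, we have $|Z|+1\le q$, and the increase is at most

$$w_{|Z|+1}-w_q\le\kappa\delta\,(q-|Z|-1)\le\kappa\delta\Delta/t.$$

In both cases,

$$d\le\sqrt{t\Delta}+\kappa\delta\Delta/t=2(\kappa\delta\Delta^2)^{1/3}\le2(100\kappa R^4/\delta)^{1/3}.\tag{B.4}$$

Take the geometric mean of (B.3) and (B.4) with exponents $1/4$ and $3/4$. The parameter $\delta$ cancels:

$$d\le(800\kappa^2n)^{1/4}R.$$

Hence $d\le10\kappa^{1/2}n^{1/4}R$ for all $R$. Lemma A.3 gives $\rho_\ell\le11\kappa^{1/2}n^{1/4}R/\sigma$.

*Running time.* The identity

$$\sum_{k\le q}|v|_{[k]}=\min_t\Big\{qt+\sum_j(|v_j|-t)_+\Big\}$$

(see [16]) describes $\mathcal U$ with $O(n^2)$ auxiliary variables and linear inequalities. The squared distance from $c$ to $\mathcal C_{q,s_\ell}$ is therefore the value of a convex quadratic program of polynomial size. Such programs can be solved exactly in polynomial time [18]. $\square$

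### B.3. Proof of Corollary 5.1

Family 1 has $\tau=\kappa=1$. Family 3 has $\kappa\le\tau=\lceil n^a\rceil$. Family 4 has $\tau=\infty$.

For family 2, the function $\gamma(x)=\Phi^{-1}(1-\vartheta x/(2n))$ is convex and strictly decreasing on $[1,n]$, so $\tau\ge1$. The quantity $-x\gamma'(x)$ is the Mills ratio $(1-\Phi)/\Phi'$ evaluated at $\gamma(x)\in[0,\gamma_1]$. By the classical bounds on this ratio, it lies between $1/(1+\gamma_1)$ and $\sqrt{\pi/2}$. The mean of $1/x$ on $[p,q]$ lies between $1/q$ and $(2\log n)/q$. Since $\gamma_1=O(\sqrt{\log n})$, we obtain $\kappa=O(\log^{3/2}n)$. All gaps are at least $1/(n(1+\gamma_1))$, so rounding to $O(\log n)$ bits changes $\tau$ and $\kappa$ by a factor of at most two.

The corollary now follows from Theorems 4.1, 4.2 and 4.4. $\square$

## Appendix C. Proofs related to the lower bound

The construction uses three groups of atoms. Through dual feasibility, the first group confines a vector $z$ to a polytope that encodes $H$. The last group measures how close $z$ is to a sign vector. The middle group holds a slack that can be used up only if $H$ is 2-colorable.

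### C.1. Construction

**Constraints.** Identify the vertices of $H$ with $[N]$, and let $e_0,\dots,e_N$ be the canonical basis of $\mathbb R^{N+1}$. Let $v_1,\dots,v_M$ list the following unit vectors, each with a threshold $\beta_i$:

- $\pm e_0$, with threshold $0$;
- $\pm e_a$ for $a\in[N]$, with threshold $1$;
- $\pm\frac12\sum_{a\in X}e_a$ for every 4-subset $X\subseteq[N]$, with threshold $1$ if $X$ is an edge and $2$ otherwise.

We have $M=2\big(N+1+\binom N4\big)$, and $2M+N+5\le N^4$. Only the thresholds depend on the edges.

**Parameters.** Set

$$E=\lfloor\Lambda/(256N)\rfloor,\qquad L=9E\lceil\sqrt n\rceil,\qquad K=\lfloor n/(16M)\rfloor.$$

Choose $\lambda$ so that $\mu:=\min_{j\le n/2}(w_j-w_{j+1})$ equals $400E/n$. Let $\nu=\mu/\tau$ be the largest gap $w_j-w_{j+1}$ with $j>n/2$. From $2^{16}N^6\le\Lambda\le\sqrt n$, we get

$$256N^5\le E\le\frac{\sqrt n}{256N},\qquad K\ge\frac n{32M},\qquad 9E\sqrt n\le L\le10E\sqrt n,\qquad 2NL\le\frac n8.$$

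Since $\Lambda^2\le\tau\sqrt n$, we also have

$$L\nu\le4000E^2/\Lambda^2\le1/(16N^2).\tag{C.1}$$

**Groups.** Let $I$ consist of the first $n_1=2MK\le n/8$ indices, split into consecutive blocks $I_1,\dots,I_{2M}$ of size $K$. Let $V$ consist of the last $2NL$ indices. Let $J$ contain the remaining indices, and put $n_2=n_1+|J|$.

Denote by $\bar w_i$ and $\bar w_J$ the means of the weights on $I_i$ and on $J$. Put $\theta=w_n$. We claim that

$$\bar w_i-\bar w_{i+1}\ge8,\qquad \sum_{j\in V}(w_j-\theta)\le L/8,\tag{C.2}$$

$$\bar w_J\ge\theta+10E,\qquad W_{n_1+r}-W_{n_1}\ge r(\bar w_J+10E)\quad\text{for }1\le r\le n/8.\tag{C.3}$$

The first inequality holds because $K\mu\ge400E/(32M)\ge8$. The second follows from (C.1), since the sum is at most $\nu(2NL)^2/2$.

For (C.3), let $J'$ consist of the first $\lfloor n/8\rfloor\ge n/10$ indices of $J$. They are all at most $n/4$. Hence $w_i-w_j\ge\mu n/4=100E$ whenever $i\in J'$ and $j>n/2$. This gives $\bar w_J-\theta\ge100E|J'|/n\ge10E$. Moreover, $J$ has at least $3n/8$ indices above $n/2$. So the mean of the weights on $J'$ exceeds $\bar w_J$ by

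$$\frac1{|J'||J|}\sum_{i\in J'}\sum_{j\in J\setminus J'}(w_i-w_j)\ge\frac38\cdot100E\ge10E.$$

Shorter initial segments of $J$ have means at least as large, which proves (C.3).

**Correlations.** Define

$$\varphi(t)=(|\theta+t|-\theta)_++(|\theta-t|-\theta)_+=|t|+(|t|-2\theta)_+.$$

This function is even, and its slope on $[0,\infty)$ lies between $1$ and $2$. Put

$$\Delta=L\big(N\varphi(1)-\tfrac18\big),$$

so that $L\le\Delta\le2NL\le|J|$. Define unit vectors $b_j\in\mathbb R^{N+1}$ and numbers $g_j$ as follows.

| Index $j$ | $b_j$ | $g_j$ |
|---|---|---|
| $j\in I_{2i-1}$ | $v_i$ | $\bar w_{2i-1}-\beta_i$ |
| $j\in I_{2i}$ | $-v_i$ | $\bar w_{2i}+\beta_i$ |
| $j\in J$ | $e_0$ | $\bar w_J-\Delta/\lvert J\rvert$ |
| $j\in V$ | each of $\pm e_1,\dots,\pm e_N$, repeated $L$ times | $\theta$ |

Let $B$ have columns $b_j$, and put $f(z)=g+B^\top z$. For every $z$ and every $i\in[M]$,

$$\sum_{j\le(2i-1)K}f_j(z)=W_{(2i-1)K}+K(v_i^\top z-\beta_i),\qquad \sum_{j\le2iK}f_j(z)=W_{2iK}.\tag{C.4}$$

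If $z_0=0$, then also

$$\sum_{j\in J}f_j(z)=W_{n_2}-W_{n_1}-\Delta,\qquad \sum_{j\in V}(|f_j(z)|-\theta)_+=L\sum_{a=1}^N\varphi(z_a).\tag{C.5}$$

We will use the following separation property.

**(S)** *Suppose $z_0=0$, $|v_i^\top z|\le3$ for all $i$, and $\|\xi\|_\infty\le E$. Then the entries of $f(z)+\xi$ on $I$ exceed those on $J$, which exceed the absolute values of those on $V$.*

Indeed, (C.3) gives $w_{n_1+1}\ge\bar w_J+10E$, so the entries on $I$ are at least $\bar w_J+9E-5$. Those on $J$ lie in $[\bar w_J-1-E,\ \bar w_J+E]$. Those on $V$ have absolute value at most $\theta+3+E\le\bar w_J-9E+3$.

### C.2. Analysis of the construction

**Lemma C.1.** *We have $g\in\mathcal P$. If $H$ is 2-colorable, then for every $\ell$ there is $z$ with $\|z\|_2\le\sqrt N$ and $f(z)\in\mathcal F_\ell$.*

*Proof.* Let $z^*\in\{0\}\times\{\pm1\}^N$. Consider $z=tz^*$, where either $t=0$, or $t\in[0,1]$ and $z^*$ is a proper coloring. In both cases, $-4\le v_i^\top z-\beta_i\le0$ for all $i$.

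By (C.2) and (S), the entries of $f(z)$ on $I\cup J$ are positive, nonincreasing, and larger than the absolute values on $V$. They are constant on each block $I_i$ and on $J$. On $V$, exactly $NL$ entries equal $\theta+t$, and the others equal $\theta-t$.

Let $\Sigma_q(t)$ be the sum of the $q$ largest entries of $|f(z)|$. It is affine in $q$ between consecutive points of

$$0,\ K,\ 2K,\ \dots,\ n_1,\ n_2,\ n_2+NL,\ n.$$

Since $(W_q)$ is concave, it suffices to check $\Sigma_q(t)\le W_q$ at these points. Up to $n_2$, the inequality holds by (C.4) and (C.5). Hence $f(z)\in\mathcal P$ if and only if

$$\psi(t):=\max_{q\in\{n_2+NL,\,n\}}\big(\Sigma_q(t)-W_q\big)\le0.$$

We have $\psi(0)\le-\Delta<0$, so $g\in\mathcal P$.

Now let $z^*$ be a proper coloring and $t=1$. The number $q=n_2+\#\{j\in V:|f_j(z^*)|>\theta\}$ equals $n_2+NL$ or $n$. By (C.5) and (C.2),

$$\Sigma_q(1)=W_{n_2}-\Delta+(q-n_2)\theta+LN\varphi(1)=W_{n_2}+(q-n_2)\theta+L/8\ge W_q.$$

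So $\psi(1)\ge0$, and by continuity $\psi(t)=0$ for some $t\in(0,1]$. The vector $f(tz^*)$ then lies in $\mathcal P$. It has a tight set containing $I\cup J$ and all $j\in V$ with $b_j^\top z^*=1$. The coloring $-z^*$ covers the other indices of $V$. $\square$

**Lemma C.2.** *Suppose $H$ is not 2-colorable. Then $f(z)+\xi\notin\mathcal F_\ell$ for all $\ell\in J\cup V$, all $z\in\mathbb R^{N+1}$, and all $\xi$ with $\|\xi\|_2\le E/(33M)$.*

*Proof.* Assume that $\hat f=f(z)+\xi$ lies in $\mathcal P$. We show that no tight set meets $J\cup V$.

*Step 1: $z$ nearly satisfies the constraints.* By (C.4), $K(v_i^\top z-\beta_i)\le\|\xi\|_1\le\sqrt nE/(33M)$. Therefore, for all $i$,

$$v_i^\top z\le\beta_i+\eta,\qquad\text{where }\eta=\frac{32E}{33\sqrt n}\le\frac1{8N}.\tag{C.6}$$

In particular, $|z_0|\le\eta$. Replace $z$ by $z-z_0e_0$ and $\xi$ by $\xi+z_0B^\top e_0$. This preserves $\hat f$ and (C.6). Now $z_0=0$ and

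$$\|\xi\|_2\le E/(33M)+\eta\sqrt n\le E.$$

The list $(v_i)$ is closed under negation, so $|v_i^\top z|\le3$ and (S) applies.

*Step 2: $z$ is far from every sign vector.* Color each vertex $a$ by the sign of $z_a$, counting zero as positive. Some edge $X$ is monochromatic, so (C.6) gives $\frac12\sum_{a\in X}|z_a|\le1+\eta$. One vertex therefore has $|z_a|\le(1+\eta)/2$, while all vertices have $|z_a|\le1+\eta$. The bounds on the slope of $\varphi$ give

$$\sum_{a=1}^N\varphi(z_a)\le N\varphi(1)-\frac{1-\eta}2+2(N-1)\eta\le N\varphi(1)-\frac14.\tag{C.7}$$

*Step 3: no tight set meets $J\cup V$.* Let $S$ be such a set. By Lemma A.1(i) and (S), either $S$ consists of $I$ and $r\ge1$ indices of $J$, or $S\supseteq I\cup J$. In both cases we use $|\hat f|(I)\le W_{n_1}$.

In the first case,

$$|\hat f|(S)\le W_{n_1}+r\bar w_J-r\Delta/|J|+\sqrt r\,E.$$

If $r\le n/8$, this is less than $W_{n_1+r}$ by (C.3). If $r>n/8$, then $r\Delta/|J|\ge L/8>\sqrt nE$ and $W_{n_1}+r\bar w_J\le W_{n_1+r}$, so the same conclusion holds.

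In the second case, $W_{|S|}\ge W_{n_2}+|S\cap V|\,\theta$. By (C.5) and (C.7),

$$|\hat f|(S)-W_{|S|}\le-\Delta+L\big(N\varphi(1)-\tfrac14\big)+\|\xi\|_1\le-L/8+\sqrt nE<0.$$

Both cases contradict the tightness of $S$. $\square$

### C.3. Proof of Proposition 4.3

For a rational $t\in(0,1/2]$, put

$$s=\frac{2t}{1+t^2}\in[t,2t],\qquad s'=\frac{1-t^2}{1+t^2}\ge\frac35,$$

so that $s^2+s'^2=1$. Let $Q$ be a matrix with $n$ unit-norm columns such that $g=Q^\top c'$ for some $c'$. Define

$$A=\begin{pmatrix}s'B\\ sQ\end{pmatrix},\qquad c=\begin{pmatrix}0\\ c'/s\end{pmatrix}.$$

The atoms have unit norm. For $u=c+(u_1,u_2)$,

$$A^\top u=f(s'u_1)+sQ^\top u_2.$$

By Lemma C.1, $c\in\mathcal U$. If $H$ is 2-colorable, the same lemma gives $\rho_\ell\le\frac53\sqrt N\le N$ for all $\ell$. If it is not, Lemma C.2 gives, for every $\ell>n/8$,

$$\rho_\ell\ge\frac E{66\,M\,t\,\|Q\|_2}.\tag{C.8}$$

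*First dictionary.* Take $Q=\mathrm{Id}$ and $t=\sigma$. Then $A^\top A\succeq s^2\mathrm{Id}$, so $A\in\mathcal D_\sigma$. Since $E\ge\Lambda/(512N)$, $M\le N^4$ and $66\cdot512<2^{16}$, the bound (C.8) exceeds $N\Lambda/(2^{16}N^6\sigma)$.

*Second dictionary.* The vector $g$ is constant on each of the $2M+2$ sets $I_1,\dots,I_{2M},J,V$. Let $\chi_j\in\mathbb R^{2M+2}$ be the canonical vector indicating which of these sets contains $j$. Take the $j$th column of $Q$ to be

$$\Big(\tfrac35\chi_j,\ \ \tfrac45\,\tfrac{1-j^2}{1+j^2},\ \ \tfrac45\,\tfrac{2j}{1+j^2}\Big).$$

These columns are distinct unit vectors, $g$ lies in the range of $Q^\top$, and $\|Q\|_2\le\sqrt n$. The dictionary has $2M+N+5\le N^4$ rows. With $t=2^{-n}/n$ and $E\ge256NM$, the bound (C.8) exceeds $2^nN$.

All these quantities are rational and computable in polynomial time. The edges of $H$ enter only through $g$, and hence only through $c$. $\square$

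### C.4. Proof of Theorem 4.2

Fix an integer $a\ge\max(60,14/\varepsilon)$. Given $H$ on $N$ vertices, with $N$ large, take $n=N^a$. Since $\Lambda\ge n^{1/4}/\sqrt2$, both $\Lambda$ and $n^\varepsilon$ are at least $N^{14}\ge2^{16}N^6$.

Build the instance of Proposition 4.3, using the first dictionary for (a) and the second for (b). Run the test with $R=N$ and $\ell=n$. If $H$ is 2-colorable, the test fails, by safety and Lemma 3.1. Otherwise it passes, because its loss is at most $\alpha$. This decides 2-colorability in polynomial time.

The triple $(A,\lambda,\gamma)$ depends only on $N$. A test with advice would therefore place 2-colorability in $\mathrm{P/poly}$.

For the last statement, take $n=2^{\lceil N^{14/C}\rceil}$. Then $(\log_2n)^C\ge2^{16}N^6$, and $\Lambda\ge2^{16}N^6$ for large $N$. The same argument decides 2-colorability in time $2^{O(N^{14/C})}$. By NP-completeness, 3-SAT on $v$ variables reduces to 2-colorability with $N\le v^b$ for an absolute constant $b$. For $C>14b$, 3-SAT would be solved in time $2^{o(v)}$, contradicting the Exponential Time Hypothesis. $\square$
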